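# Simultaneous confidence bands for cumulative hazard with exact coverage via martingale calibration

Claude

*Autonomous unpublished manuscript*

## Summary

The box-calibrated bootstrap band of Lin, Rempala, Kenah and Lin covers the cumulative hazard with a probability that tends to the nominal level. We show that an asymptotically negligible change of the band turns this limit into an identity. We construct a randomized two-sided band whose coverage equals $1-\alpha$ at every sample size, for every continuous cumulative hazard and every censoring distribution. Its edges follow the zeros of a trigonometric series that is updated at each event. Before the terminal time, they lie within $O_{\mathsf P}(n^{-3/4}\log n)$ of the edges of the box band with exponential weights. At the terminal time the interval is shortened by $o_{\mathsf P}(n^{-1/2})$. The band keeps the usual first-order width when the horizon grows or events become rare. We also prove that neither the box band nor any first-order equivalent nonrandomized, rank-based recalibration of it has coverage error uniformly of smaller order than $1/n$.

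*Some key words:* Box calibration; Exact coverage; Method of images; Nelson–Aalen estimator; Right censoring; Simultaneous confidence band.

## 1. Introduction

A simultaneous confidence band describes the uncertainty about a whole cumulative hazard curve $H_0$ on an interval $[0,\tau]$. For complete data, the Kolmogorov–Smirnov band for a continuous distribution function has exactly its stated level at every sample size. Under right censoring, the error of the Nelson–Aalen estimator has a law that depends on two unknown distributions, and bands are usually justified by a limit theorem. Lin et al. (2026) found that the resulting undercoverage can be severe. They proposed box calibration of the exchangeable bootstrap, and their main theorem states that its coverage tends to $1-\alpha$. We ask whether the remaining error can be removed altogether without changing the band to first order.

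The Gaussian bands of Hall & Wellner (1980), the bootstrap bands of Akritas (1986) and the fiducial bands of Cui & Hannig (2019) also have asymptotic guarantees. Horváth & Yandell (1987) obtained convergence rates for the bootstrapped product-limit process. Higher-order results at a single time point are due to Chen & Lo (1996) and Strawderman & Wells (1997). In finite samples, Bitouzé et al. (1999) proved an exponential inequality for the Kaplan–Meier estimator, and Hultberg et al. (2026) gave conservative anytime-valid bands for a known censoring law. Guilbaud (1988) constructed exact tests of a specified distribution, but the curves accepted by a test need not form a band. Matthews (2013) computes exact critical values for the observed configuration of events and censorings, which differs from controlling unconditional coverage when that configuration is random. To our knowledge, no band of width $O_{\mathsf P}(n^{-1/2})$ has been shown to have exactly nominal coverage under an arbitrary unknown censoring law.

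Two obstacles arise. The first is *discreteness*. We show that the coverage of the box band can jump by order $1/n$ as the hazard varies, and that no change of weights or iteration of the bootstrap avoids this. The second is *feedback*. The jump sizes of the estimator depend on earlier events and censorings, so they cannot be treated as fixed.

Our construction, which we call *martingale calibration*, deals with both. It makes the conditional probability of coverage, given the data, equal to $1-\alpha$ plus a stochastic integral with respect to the counting-process martingale. Exact coverage follows on taking expectations. A Fourier argument then shows that the band is close to the box band.

Several ingredients have classical precedents. Boundaries derived from mixtures of exponential martingales appear in Robbins & Siegmund (1970) and Lai (1974), and boundaries defined by zeros of a signed mixture appear in the method of images (Lerche, 1986). Lefèvre & Picard (1996) use families of martingales to obtain crossing laws for death processes. Randomization to attain an exact level goes back at least to Stevens (1950), and a first-stage variance estimate to Stein (1945). The new step is a randomized lower edge that cancels the overshoot exactly, however the risk set evolves.

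Section 2 fixes notation, and Section 3 gives the lower bound for the box band. Section 4 constructs the new band, proves exact coverage and compares the two bands. Section 5 discusses limitations and open questions. The proofs are in the Supplementary Material that follows.

## 2. Random censorship model

The event time $T>0$ has a continuous cumulative hazard $H_0$ with $H_0(\tau)<\infty$. The censoring time $C>0$ is independent of $T$ and otherwise arbitrary. We observe $n$ independent copies of $Z=T\wedge C$ and $\mathbb 1\{T\le C\}$.

For a given group of subjects, let $N(t)$ count the events in $[0,t]$ and let $Y(t)$ count the subjects with $Z\ge t$. The jumps of $N$ have size one almost surely, and
$$
M(t)=N(t)-\int_0^tY\,\mathrm dH_0
$$
is a martingale with predictable variation $\int_0^tY\,\mathrm dH_0$ (Andersen et al., 1993). The Nelson–Aalen estimator and its variance estimator are
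$$
\widehat H(t)=\int_0^t\frac{\mathrm dN}{Y},\qquad \hat v(t)=\int_0^t\frac{\mathrm dN}{Y^2}.
$$
We write $\widehat H_n$ when the group is the full sample, and put $\Delta_n=\sup_{t\le\tau}|\widehat H_n(t)-H_0(t)|$.

Let $y(t)=\mathsf P(Z\ge t)$. In asymptotic statements we assume $y(\tau)>0$ and $H_0(\tau)>0$, and define
$$
\sigma^2=\int_0^\tau\frac{\mathrm dH_0}{y},\qquad \nu=n\,y(\tau)^2\sigma^2 .
$$
The quantity $\nu$ is an effective sample size, proportional to $n$ for a fixed model. For a standard Brownian motion $B$, let $\Psi(c)=\mathsf P(\sup_{u\le1}|B(u)|\le c)$, and define $c_\alpha$ by $\Psi(c_\alpha)=1-\alpha$, where $\alpha\in(0,1)$. For a fixed model, $\mathsf P(n^{1/2}\Delta_n\le c\sigma)\to\Psi(c)$.

## 3. The box-calibrated benchmark and a limit on its accuracy

Let $E_1<\dots<E_{m_n}$ be the event times in $[0,\tau]$, and put $E_0=0$. Let $\widehat H_n^W$ be the Nelson–Aalen estimator with weight $W_{ni}$ on subject $i$. Choose $H^W_\tau$ between the values of $\widehat H_n^W$ at $E_{m_n}$ and at the first event after $\tau$, taking the former if there is no such event. The box discrepancy of Lin et al. (2026) is
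$$
\widehat\Delta_{\rm box}=\max_{1\le j\le m_n}\max\bigl\{\widehat H_n(E_j)-\widehat H_n^W(E_j),\ \widehat H_n^W(E_j)-\widehat H_n(E_{j-1})\bigr\}\vee\bigl\{H^W_\tau-\widehat H_n(\tau)\bigr\}.
$$
Their band is $\widehat H_n\pm\hat q_{\rm box}$, where $\hat q_{\rm box}$ is the conditional $(1-\alpha)$-quantile of $\widehat\Delta_{\rm box}$. They impose the following condition.

**Condition 1.** The weights are nonnegative, exchangeable, independent of the data, and sum to $n$. Moreover, $\sup_n\int_0^\infty\mathsf P(|W_{n1}-1|>x)^{1/2}\mathrm dx<\infty$, $\mathsf E\max_i|W_{ni}-1|=o(n^{1/2})$, and $n^{-1}\sum_i(W_{ni}-1)^2\to1$ in probability.

For a fixed model with absolutely continuous $H_0$, their Theorem 2 shows that the conditional distribution function of $\widehat\Delta_{\rm box}$ is uniformly consistent for that of $\Delta_n$. Hence
$$
n^{1/2}\hat q_{\rm box}\overset{\mathsf P}{\to}c_\alpha\sigma,\qquad \mathsf P(\Delta_n\le\hat q_{\rm box})\to1-\alpha. \tag{1}
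$$
The error in the second limit cannot be removed by a better nonrandomized critical value based on ranks.

**Proposition 1.** *Let $C\equiv\tau=1$ and $H_0(t)=\lambda t$. Let $q_n$ be nonnegative functions on $\{0,\dots,n\}$ such that, under some $\lambda_0>0$, $n^{1/2}q_n(m_n)$ converges in probability to a constant in $(0,\infty)$. Then, for every neighbourhood $\mathcal U$ of $\lambda_0$,*
$$
\liminf_{n\to\infty}\ n\sup_{\lambda\in\mathcal U}\bigl|\mathsf P_\lambda\{\Delta_n\le q_n(m_n)\}-(1-\alpha)\bigr|>0 .
$$

In this submodel $m_n$ determines the whole pattern of events and censorings. The proposition therefore applies to $\hat q_{\rm box}$ for all weights satisfying Condition 1. It also applies to any first-order equivalent half-width that is a function of this pattern, whether studentized, iterated or analytically corrected.

## 4. Martingale calibration

### 4.1. Profiles and their zeros

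For $r>0$, write $D_rF=F-F'/r$. Start with a smooth function $F$, and apply $D_r$ to it whenever an event occurs with $r$ subjects at risk. The current function, evaluated at $H_0(t)$, is a martingale. For $F(a)=e^a$ this is the familiar ratio of the Kaplan–Meier estimator to the survival function. We shall start instead from a Brownian non-exit probability and place the band between two consecutive zeros.

Fix $d>0$. A *profile* is a real-analytic function $F$ on $\mathbb R$ such that
$$
F(a+2d)=-F(a),\qquad F\text{ has exactly one zero in }[0,2d),\qquad \int_0^{2d}|F'|\le2 .
$$
A profile satisfies $|F|\le1$. We call $z$ a *left zero* if $F>0$ on $(z,z+2d)$. Consecutive left zeros are $4d$ apart.

**Lemma 1.** *Suppose that $F$ and $D_rF$ are profiles, and that $z$ is a left zero of $F$. Then $D_rF$ has a left zero $z^+\in(z,z+2d)$. The function $e^{-ra}F(a)$ increases on $[z,z^+]$ and decreases on $[z^+,z+2d]$.*

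The construction has two inputs, a variance budget $v>0$ and a tolerance $\eta\in(0,\alpha/2]$. Define $c$ by $(1-\eta)\Psi(c)=1-\alpha$, put $d=cv^{1/2}$, and let
$$
F_0(a)=\frac{4(1-\eta)}{\pi}\sum_{l=0}^\infty\frac{(-1)^l}{2l+1}\,e^{-v\omega_l^2/2}\cos(\omega_la),\qquad \omega_l=\frac{(2l+1)\pi}{2d}. \tag{2}
$$
For $|a|\le d$ this equals $(1-\eta)\mathsf P(\sup_{u\le v}|a+B(u)|<d)$, a concave function of $a$; see Section S1. Thus $F_0$ is a profile with left zero $-d$, and $F_0(0)=1-\alpha$. Applying $D_r$ multiplies the coefficient of $e^{\mathrm i\omega a}$ by $1-\mathrm i\omega/r$.

### 4.2. Exact coverage

The curve $H_0$ can cross the upper zero only continuously, so the martingale vanishes at such a crossing. The lower zero can jump over $H_0$. To remove this overshoot, we replace the left end of the profile by an exponential tail and pay for the added mass with a random lower limit.

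Let $0=t_0<t_1<\cdots$ consist of zero, the distinct observed times in $(0,\tau)$, and $\tau$. Put $r_i=Y(t_i+)$.

**Algorithm 1.** Martingale calibration.

Set $z_0=-d$ and $V_0=F_0\mathbb 1_{[-d,d]}$. For $i=0,1,\dots$, do the following.

1. If $t_i=\tau$, or $r_i=0$, or $D_{r_i}F_i$ is not a profile, set $I=i$ and stop.
2. Let $z_i^+$ be the zero of $D_{r_i}F_i$ in $(z_i,z_i+2d)$, and define
$$
U_i(a)=\begin{cases}F_i(z_i^+)\,e^{r_i(a-z_i^+)},&a<z_i^+,\\ F_i(a),&z_i^+\le a\le z_i+2d,\\ 0,&a>z_i+2d.\end{cases}
$$
3. Draw $L_i$ from the distribution function $G_i$ that equals $V_i/U_i$ on $(-\infty,z_i^+)$ and $1$ elsewhere.
4. If $t_{i+1}$ is an event time, set $F_{i+1}=D_{r_i}F_i$, $z_{i+1}=z_i^+$ and $V_{i+1}=F_{i+1}\mathbb 1_{[z_{i+1},\,z_{i+1}+2d]}$. Otherwise set $F_{i+1}=F_i$, $z_{i+1}=z_i$ and $V_{i+1}=U_i$.

After stopping, draw a possibly empty interval $J$ such that, given the data, $a\in J$ with probability $V_I(a)$ for every $a$. All draws are conditionally independent given the data. Return the band
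$$
\mathcal B(t)=\begin{cases}[\max_{j\le i}L_j,\ z_i+2d],&t_i\le t<t_{i+1},\ i<I,\\ J\cap[\max_{j<I}L_j,\infty),&t=t_I,\\ [0,\infty),&t_I<t\le\tau,\end{cases} \tag{3}
$$
where an empty maximum is $-\infty$.

The next lemma shows that the draws are well defined.

**Lemma 2.** *For $i<I$, $G_i$ is a continuous distribution function, $G_iU_i=V_i$, and $z_i^+$ is increasing in $i$. A random interval $J$ with the required property exists.*

**Theorem 1.** *For every sample size, every continuous $H_0$ with $H_0(\tau)<\infty$, every censoring distribution, and all $v>0$ and $\eta\in(0,\alpha/2]$,*
$$
\mathsf P\{H_0(t)\in\mathcal B(t)\text{ for all }t\in[0,\tau]\}=1-\alpha .
$$

*Remark 1.* Randomization is necessary for such a statement. If $C\equiv t^*$ and $H_0(t^*)=0$, the data are deterministic, and a nonrandomized band covers with probability zero or one.

*Remark 2.* Independence of censoring is used only through the martingale property of $M$. Theorem 1 therefore allows censoring that reacts to earlier events, as in type II censoring. With competing risks, the algorithm may be run for each continuous cause-specific cumulative hazard, at levels $1-\alpha_j$ and with independent draws. The joint coverage is then exactly $\prod_j(1-\alpha_j)$.

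### 4.3. Distance from the box band

Exact coverage is useful only if the band is also narrow. Write $\mathcal B^-(t)$ and $\mathcal B^+(t)$ for the endpoints of $\mathcal B(t)$, and let $s(t)=1-\hat v(t)/v$ be the unused fraction of the variance budget.

**Proposition 2.** *There is a constant $K_\alpha>0$, depending only on $\alpha$, with the following property. For any data satisfying*
$$
\eta\,v\,Y(\tau)^2s(\tau)^3\ge K_\alpha, \tag{4}
$$
*we have $t_I=\tau$ and, almost surely over the draws,*
$$
\bigl|\mathcal B^\pm(t)-\{\widehat H(t)\pm d\}\bigr|\le\frac{K_\alpha}{Y(\tau)s(t)},\qquad 0\le t<\tau .
$$

Thus the randomization acts on the scale of the Nelson–Aalen jumps as long as a fixed fraction of the budget remains.

To match the box band, $v$ should be slightly larger than $\hat v(\tau)$. Choose $\varepsilon\in(0,1/2]$ and set aside the first $k=\lfloor n\varepsilon^2\rfloor$ subjects as a pilot sample, with variance estimator $\hat v_{\rm p}$. Put
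$$
v=(1+\varepsilon)\frac{k\,\hat v_{\rm p}(\tau)}{n-k},\qquad \eta=\alpha\varepsilon, \tag{5}
$$
taking $v=1$ if the pilot sample has no event in $[0,\tau]$. Let $\mathcal B_n$ be the band (3) computed from the other $n-k$ subjects.

**Theorem 2.** *The band $\mathcal B_n$ has coverage exactly $1-\alpha$ for every $n$ and $\varepsilon$. Suppose further that $\varepsilon\to0$ and $\nu\varepsilon^4\to\infty$, where $\tau$ and the laws of $T$ and $C$ may depend on $n$. Then*
$$
\sup_{0\le t<\tau}\bigl|\mathcal B_n^\pm(t)-\{\widehat H_n(t)\pm c_\alpha\sigma n^{-1/2}\}\bigr|=O_{\mathsf P}(\varepsilon\,\sigma n^{-1/2}). \tag{6}
$$
*With probability tending to one, $\mathcal B_n(\tau)$ is a nonempty subinterval of $\mathcal B_n(\tau-)$. The difference in (6) at $t=\tau$ is $O_{\mathsf P}(\varepsilon^{1/2}\sigma n^{-1/2})$.*

**Corollary 1.** *Fix the model and $\tau$, with $H_0$ absolutely continuous, and let $\varepsilon\to0$ and $n\varepsilon^4\to\infty$. For all weights satisfying Condition 1,*
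$$
\sup_{0\le t\le\tau}\bigl|\mathcal B_n^\pm(t)-\{\widehat H_n(t)\pm\hat q_{\rm box}\}\bigr|=o_{\mathsf P}(n^{-1/2}).
$$
*For renormalized standard exponential weights, the supremum over $[0,\tau)$ is $O_{\mathsf P}(\varepsilon n^{-1/2})$.*

Taking $\varepsilon$ of order $n^{-1/4}\log n$ gives the rate $n^{-3/4}\log n$. The pilot sample then has size of order $n^{1/2}\log^2n$.

## 5. Discussion

Theorem 2 and Corollary 1 replace the coverage limit in (1) by an equality, for a band with the same first-order centre and width. The image of $\mathcal B_n$ under $a\mapsto e^{-a}$ is an exact band for the survival function. The unmodified box band is not exact, and Proposition 1 shows that its worst-case error is at least of order $1/n$.

Exactness has costs. The band depends on auxiliary random numbers and, unless $v$ is fixed at the design stage, on a split of the sample. It is uninformative after $t_I$ if the algorithm stops early, and the terminal interval can be empty. Both events have vanishing probability under the conditions of Theorem 2, but they may matter in small samples. We have not evaluated $K_\alpha$ or studied the procedure numerically.

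It remains open whether the exponent $3/4$ is optimal among exact bands, and whether the pilot sample can be avoided. Tied event times and left truncation would also need further work, because the proofs use the continuity of $H_0$ and the monotonicity of $Y$.

# Supplementary material

## S1. Standard results

*Brownian motion.* Let $\varphi_s$ be the $N(0,s)$ density and $\varphi=\varphi_1$. Let $\chi$ be the square wave with $\chi=1$ on $(-c,c)$ and $\chi(x+2c)=-\chi(x)$, and put $w_s=\chi*\varphi_s$. The reflection principle gives
$$
w_s(x)=\mathsf P\Bigl(\sup_{u\le s}|x+B(u)|<c\Bigr),\qquad |x|\le c. \tag{S1}
$$
This is nonincreasing in $s$, so the heat equation $w_s''=2\partial_sw_s$ shows that $w_s$ is concave on $[-c,c]$. Expanding $\chi$ in a Fourier series gives $F_0(a)=(1-\eta)w_1(av^{-1/2})$. The function $\Psi$ has a continuous positive derivative on $(0,\infty)$.

*The cycle lemma* (Takács, 1967, Ch. 1). Let $R$ be a nondecreasing step function with $R(0)=0$ and $R(x+1)=R(x)+m$, and let $b\ge m$. The set of $u\in[0,1]$ such that $R(u+x)-R(u)\le bx$ for all $x\ge0$ has Lebesgue measure $1-m/b$.

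*Skorokhod embedding* (Hall & Heyde, 1980, Appendix I). The partial sums of independent centred variables $X_j$ with finite sixth moments can be realized as $B(\theta_j)$. Here $0=\theta_0\le\theta_1\le\cdots$ are stopping times with independent increments, $\mathsf E(\theta_j-\theta_{j-1})=\mathsf EX_j^2$, and $\mathsf E(\theta_j-\theta_{j-1})^p\le K\,\mathsf E|X_j|^{2p}$ for $p=2,3$, with $K$ universal.

*Lenglart's inequality* (Andersen et al., 1993, Section II.5). If locally square-integrable martingales start at zero and have predictable variations $O_{\mathsf P}(a_n^2)$ at $\tau$, then their absolute suprema over $[0,\tau]$ are $O_{\mathsf P}(a_n)$.

*A Fourier bound.* Write $\hat f(u)=\int e^{-\mathrm iux}f(x)\,\mathrm dx$. The Cauchy–Schwarz inequality with weight $1+x^2$ and Plancherel's identity give
$$
\|f\|_1\le\|\hat f\|_2+\|(\hat f)'\|_2 . \tag{S2}
$$

## S2. Proofs

### S2.1. Proof of Proposition 1

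Put $A_m=\sum_{j=1}^m(n-j+1)^{-1}$. On $\{m_n=m\}$, the band covers if and only if
$$
A_j-q_n(m)\le\lambda E_j\le A_{j-1}+q_n(m)\quad(1\le j\le m),\qquad \lambda\le A_m+q_n(m).
$$
Let $\pi_m(\lambda)$ be the probability that $m_n=m$ and the first group of inequalities holds. The variables $\lambda T_i$ are standard exponential. In terms of them, $\lambda$ enters this event only through the requirement that exactly $m$ are at most $\lambda$. Hence $\pi_m$ is continuous.

The coverage is $\sum_m\pi_m(\lambda)\mathbb 1\{\lambda\le A_m+q_n(m)\}$. At $\lambda=A_m+q_n(m)$ it exceeds its right limit by at least $\pi_m(\lambda)$. It therefore suffices to find such points tending to $\lambda_0$ with $\liminf n\pi_m(\lambda)>0$.

Let $q$ be the limit of $n^{1/2}q_n(m_n)$. By Chebyshev's inequality and the assumed convergence, we can choose $m=m(n)$ with $m=n(1-e^{-\lambda_0})+O(n^{1/2})$ and $n^{1/2}q_n(m)\to q$. Set $\lambda=A_m+q_n(m)$ and $p=1-e^{-\lambda}$. Since $A_m=-\log(1-m/n)+O(n^{-1})$, we have $\lambda\to\lambda_0$ and
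$$
np-m=(n-m)\bigl\{1-e^{-q_n(m)+O(1/n)}\bigr\}\sim qe^{-\lambda_0}n^{1/2}. \tag{S3}
$$
By the local limit theorem for the binomial law, $\mathsf P_\lambda(m_n=m)$ is of exact order $n^{-1/2}$.

Condition on $m_n=m$. The map $x(t)=(e^{-\lambda t}-e^{-\lambda})/p$ sends the unordered event times to $m$ independent uniform points in $[0,1]$. Let $R(x)$ count those in $[0,x]$. Put $b=(n-m)p/(1-p)$, which exceeds $m$ for large $n$ by (S3), and put $\gamma=qe^{-\lambda_0}/4$. Define
$$
\Omega_1=\{R(x)\le bx\text{ for all }x\},\qquad
\Omega_2=\Bigl\{\sup_{x,x'}|R(x)-R(x')-m(x-x')|\le\gamma n^{1/2}\Bigr\}.
$$

On $\Omega_1$,
$$
A_m-\widehat H_n(t)\le\log\Bigl\{1+\frac{R(x(t))}{n-m}\Bigr\}\le\log\Bigl\{1+\frac{p\,x(t)}{1-p}\Bigr\}=\lambda(1-t),
$$
so $\lambda t-\widehat H_n(t)\le q_n(m)$. On $\Omega_2$, since $m\le np$, the number of events by time $t$ is at most $n(1-e^{-\lambda t})+\gamma n^{1/2}$. As $A_j\le-\log(1-j/n)$, for large $n$ this gives
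$$
\widehat H_n(t)-\lambda t\le2\gamma e^{\lambda}n^{-1/2}\le q_n(m).
$$
The band therefore covers on $\Omega_1\cap\Omega_2$.

Both $\Omega_2$ and the law of the uniform points are invariant under rotation modulo one. Averaging over rotations and using the cycle lemma gives
$$
\mathsf P(\Omega_1\cap\Omega_2\mid m_n=m)=\Bigl(1-\frac mb\Bigr)\mathsf P(\Omega_2\mid m_n=m).
$$
The first factor equals $(np-m)/\{(n-m)p\}$, which is of exact order $n^{-1/2}$ by (S3). The second is bounded away from zero by Donsker's theorem, because a Brownian bridge stays in any given neighbourhood of zero with positive probability. Hence $\liminf n\pi_m(\lambda)>0$. ∎

### S2.2. Proofs of Lemmas 1 and 2

For Lemma 1, the function $e^{-ra}F(a)$ vanishes at $z$ and $z+2d$, is positive between them, and has derivative $-re^{-ra}D_rF(a)$. An interior maximizer $z^+$ is therefore a zero of $D_rF$. Since $D_rF$ is a profile, this is its only zero in $[z,z+2d]$. Within this interval $D_rF$ must be negative to the left of $z^+$ and positive to the right. Both claims follow.

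For Lemma 2, $G_i(a)$ is a positive multiple of $e^{-r_ia}V_i(a)$ on $(-\infty,z_i^+)$. There are two cases.

If $i=0$ or $t_i$ is an event time, this function vanishes to the left of $z_i$ and increases on $[z_i,z_i^+]$ by Lemma 1. Also $z_i^+>z_i=z_{i-1}^+$ when $i\ge1$.

Otherwise $V_i=U_{i-1}$, $F_i=F_{i-1}$ and $r_i<r_{i-1}$. At $z_{i-1}^+$ we have $F_i'=r_{i-1}F_i>r_iF_i$, so $z_{i-1}^+<z_i^+$ by Lemma 1. The function $e^{-r_ia}V_i(a)$ is a multiple of $e^{(r_{i-1}-r_i)a}$ to the left of $z_{i-1}^+$, and it increases on $[z_{i-1}^+,z_i^+]$.

In both cases $V_i=U_i$ on $[z_i^+,\infty)$. Thus $G_i$ rises continuously from $0$ to $1$, and $G_iU_i=V_i$.

Finally, $V_I$ is continuous and nonnegative, has finitely many monotone pieces, and vanishes at $\pm\infty$. Its total variation is at most $2$, because replacing the left end of a profile by a monotone tail does not increase the variation. Let $n(u)$ be the number of components of $\{V_I>u\}$. Then $\int_0^\infty n(u)\,\mathrm du$ is half the total variation, so it is at most one. Select a level $u$ and a component $J$ of $\{V_I>u\}$ according to Lebesgue measure on levels and counting measure on components. With the remaining probability set $J=\varnothing$. Then $a\in J$ with probability $\int_0^\infty\mathbb 1\{V_I(a)>u\}\,\mathrm du=V_I(a)$. ∎

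### S2.3. Proof of Theorem 1

Write $a_i=H_0(t_i)$ and $b_i=z_i+2d$. Since $H_0$ is continuous and nondecreasing, the band covers if and only if
$$
L_i\le a_i\ \text{ and }\ a_{i+1}\le b_i\quad(i<I),\qquad a_I\in J.
$$
Define
$$
\Pi_i=\prod_{j<i}G_j(a_j)\mathbb 1\{a_{j+1}\le b_j\},\qquad Q_i=\Pi_iV_i(a_i).
$$
The conditional probability of coverage given the data is $Q_I$, and $Q_0=F_0(0)=1-\alpha$. For $i<I$, the identity $G_iU_i=V_i$ gives
$$
Q_{i+1}-Q_i=\Pi_iG_i(a_i)\bigl[\mathbb 1\{a_{i+1}\le b_i\}V_{i+1}(a_{i+1})-U_i(a_i)\bigr]. \tag{S4}
$$

Put $\widetilde U_i=(D_{r_i}F_i)\mathbb 1_{[z_i^+,b_i]}$. By step 4 of the algorithm, $\mathbb 1_{(-\infty,b_i]}V_{i+1}$ equals $\widetilde U_i$ if $t_{i+1}$ is an event time, and equals $U_i$ otherwise. The bracket in (S4) is therefore
$$
U_i(a_{i+1})-U_i(a_i)+\int_{(t_i,t_{i+1}]}(\widetilde U_i-U_i)\{H_0(t)\}\,\mathrm dN(t).
$$

The function $U_i$ is Lipschitz, and checking its three pieces shows that $U_i'=r_i(U_i-\widetilde U_i)$ except at $b_i$. Since $H_0$ is continuous and $Y=r_i$ on $(t_i,t_{i+1}]$, a change of variable gives
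$$
U_i(a_{i+1})-U_i(a_i)=-\int_{(t_i,t_{i+1}]}(\widetilde U_i-U_i)\{H_0(t)\}\,Y(t)\,\mathrm dH_0(t).
$$
Summing (S4) over $i<I$, we obtain
$$
Q_I=1-\alpha+\int_0^\tau\Phi\,\mathrm dM,\qquad
\Phi(t)=\sum_{i<I}\mathbb 1_{(t_i,t_{i+1}]}(t)\,\Pi_iG_i(a_i)\,(\widetilde U_i-U_i)\{H_0(t)\}. \tag{S5}
$$
The $t_i$ are stopping times. The event $\{i<I\}$ and the quantities $\Pi_i$, $G_i(a_i)$, $U_i$ and $\widetilde U_i$ are determined by the history up to $t_i$. Hence $\Phi$ is predictable. Also $|\Phi|\le1$, so the integral has mean zero, which proves the theorem.

For Remark 2, representation (S5) holds for each cause, with the other causes counted as censoring. The processes $1-\alpha_j+\int_0^t\Phi_j\,\mathrm dM_j$ are bounded martingales of finite variation with no common jumps. Their product is therefore a martingale, and its terminal value is the conditional probability of joint coverage. ∎

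### S2.4. Proof of Proposition 2

In this section $K$ denotes constants depending only on $\alpha$. Since $\eta\le\alpha/2$, the number $c$ lies in a compact subinterval of $(0,\infty)$ that depends only on $\alpha$.

**Lemma S1.** *Let $F=D_{\rho_1}\cdots D_{\rho_m}F_0$, where $m\ge0$ and all $\rho_j\ge\rho>0$. Put*
$$
\mu=\sum_j\rho_j^{-1},\qquad s=1-v^{-1}\sum_j\rho_j^{-2}.
$$
*Assume $s>0$, and let $\beta=(\rho^2vs^3)^{-1/2}$. There is a constant $K_1$, depending only on $\alpha$, such that $K_1\beta^2\le\eta$ implies the following. The function $F$ is a profile, it has a left zero within $K_1/(\rho s)$ of $\mu-d$, and*
$$
\sup_x\bigl|F(\mu+v^{1/2}x)-(1-\eta)w_s(x)\bigr|\le K_1\beta . \tag{S6}
$$

*Proof.* Put $h_j=(\rho_jv^{1/2})^{-1}$ and $w(x)=F(\mu+v^{1/2}x)/(1-\eta)$. Then $w=\chi*f$, where $f$ is real and
$$
\hat f(\omega)=e^{-\omega^2/2}\prod_j(1-\mathrm ih_j\omega)e^{\mathrm ih_j\omega}.
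$$
Write $f(x)=s^{-1/2}p(s^{-1/2}x)$ and $b_j=h_js^{-1/2}$. Since $\sum_jh_j^2=1-s$,
$$
\hat p(u)=e^{-u^2/2}\Gamma(u),\qquad \Gamma(u)=\prod_jg(b_ju),\qquad g(u)=(1-\mathrm iu)e^{\mathrm iu-u^2/2}.
$$
Moreover $b_j\le\beta s\le\beta$, and $\kappa=\sum_jb_j^3\le\beta s\sum_jb_j^2\le\beta$.

*Approximation.* We have $|g(u)|^2=(1+u^2)e^{-u^2}\le1$ and $g'(u)=\mathrm iu^2e^{\mathrm iu-u^2/2}$. Hence
$$
\Gamma'(u)=\mathrm iu^2\sum_jb_j^3\,e^{\mathrm ib_ju-b_j^2u^2/2}\prod_{l\ne j}g(b_lu). \tag{S7}
$$
Thus $|\Gamma'(u)|\le\beta u^2$ and $|\Gamma(u)-1|\le\beta|u|^3$. The second bound also holds when one factor is omitted from $\Gamma$. By (S2),
$$
\|p-\varphi\|_1+\|p'-\varphi'\|_1\le K\beta .
$$
As $|\chi|\le1$, it follows that
$$
\|w-w_s\|_\infty\le K\beta,\qquad \|w'-w_s'\|_\infty\le K\beta s^{-1/2}. \tag{S8}
$$
This proves (S6).

*Variation.* Using $|e^{\mathrm ix-x^2/2}-1|\le2|x|$ in (S7) gives
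$$
|\Gamma'(u)-\mathrm i\kappa u^2|\le\beta^2(2|u|^3+|u|^5),\qquad
|\Gamma(u)-1-\mathrm i\kappa u^3/3|\le\beta^2(u^4+u^6).
$$
The function $e^{-u^2/2}(1+\mathrm i\kappa u^3/3)$ is the Fourier transform of $\varphi(1+\psi)$, where $\psi(x)=\kappa(x^3-3x)/3$. By (S2), $\|p-\varphi(1+\psi)\|_1\le K\beta^2$. Since $|1+\psi|\le1+\psi+\psi^2/2$ and $\int\varphi\psi=0$, we obtain
$$
\|f\|_1=\|p\|_1\le1+K\beta^2 .
$$
The derivative of $\chi$ consists of point masses $\pm2$ spaced $2c$ apart, so $\int_0^{2c}|w'|\le2\|f\|_1$. Therefore
$$
\int_0^{2d}|F'|\le2(1-\eta)(1+K\beta^2)\le2
$$
whenever $K\beta^2\le\eta$.

*Zeros.* By (S1), $w_s(-c)=0$ and $w_s(-c+cs^{1/2})\ge\Psi(c)\ge1-\alpha$. Concavity gives $w_s'(-c)\ge(1-\alpha)/(cs^{1/2})$. Also $|w_s''|\le\|\varphi_s''\|_1\le2/s$. Hence there is $\theta\in(0,c)$, depending only on $\alpha$, such that
$$
w_s'(x)\ge\theta s^{-1/2}\quad\text{for }|x+c|\le\theta s^{1/2}.
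$$
In particular $w_s(-c-\theta s^{1/2})\le-\theta^2$. By concavity and symmetry,
$$
w_s(x)\ge\theta^2\quad\text{for }|x|\le c-\theta s^{1/2}.
$$

A large $K_1$ forces $\beta$ to be small. Then (S8) shows that, on the first of these two intervals, $w$ changes sign and $w'\ge\theta s^{-1/2}/2$. It also shows that $w>0$ on the second. Their union is an interval of length $2c$, in which $w$ therefore has exactly one zero $x_0$. The function $w$ increases through this zero, and
$$
|x_0+c|\le2s^{1/2}|w(-c)|/\theta\le K\beta s^{1/2}.
$$
On the original scale this distance is $K\beta(sv)^{1/2}=K/(\rho s)$. Analyticity and the relation $F(a+2d)=-F(a)$ are inherited from $F_0$, so $F$ is a profile. ∎

To prove Proposition 2, take $\rho=Y(\tau)$ and consider a step with $t_i<\tau$. Then $r_i\ge\rho>0$. The function $F_i$ has the form in Lemma S1 with $\mu=\widehat H(t_i)$ and $s=s(t_i)$. So does $D_{r_i}F_i$, with $\mu=\widehat H(t_i)+r_i^{-1}$ and, by (4) with $K_\alpha\ge2$,
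$$
s\ge s(t_i)-(v\rho^2)^{-1}\ge s(t_i)/2 .
$$
In both cases $\beta^2\le8\eta/K_\alpha$. For $K_\alpha\ge8K_1$ both functions are profiles, so the algorithm does not stop before $\tau$.

Each of the two functions has a left zero within $e_i=(2K_1+1)/\{\rho s(t_i)\}$ of $\widehat H(t_i)-d$. By (4), $e_i<d/2$ if $K_\alpha$ is large enough. Since left zeros are $4d$ apart, any left zero of either function within $3d$ of $\widehat H(t_i)-d$ is in fact within $e_i$ of it.

We claim that $z_i$ and $z_i^+$ are within $e_i$ of $\widehat H(t_i)-d$. This is true of $z_0=-d$. If it is true of $z_i$, it is true of $z_i^+$, because $0<z_i^+-z_i<2d$. Then $z_{i+1}\in\{z_i,z_i^+\}$ is within $e_i+\rho^{-1}<d$ of $\widehat H(t_{i+1})-d$, and the claim follows by induction.

On $[t_i,t_{i+1})$ the upper endpoint is $z_i+2d$. The lower endpoint is at most $z_i^+$, because $L_j\le z_j^+\le z_i^+$ for $j\le i$. It is at least $z_i$, because $L_j\ge z_j=z_i$ for the last $j\le i$ at which $t_j$ is zero or an event time. Both endpoints thus satisfy the stated bound once $K_\alpha\ge2K_1+1$. ∎

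### S2.5. Proof of Theorem 2

Exact coverage follows from Theorem 1 on conditioning on the pilot sample.

*The variance budget.* Since $y(t)\ge e^{-H_0(t)}\mathsf P(C\ge\tau)$ on $[0,\tau]$, we have $\sigma^2\le1/y(\tau)$, and so $\nu\le ny(\tau)$. Consider a group of $m$ subjects with $\nu_m=m\nu/n\to\infty$. The left-continuous process $Y(t)/\{my(t)\}$ is a martingale in its own filtration, with mean one and variance at most $1/\nu_m$. Doob's inequality gives
$$
\sup_{t\le\tau}\Bigl|\frac{Y(t)}{my(t)}-1\Bigr|=O_{\mathsf P}(\nu_m^{-1/2}). \tag{S9}
$$
On $\{Y(\tau)>0\}$,
$$
m\hat v(\tau)=m\int_0^\tau Y^{-1}\,\mathrm dH_0+m\int_0^\tau Y^{-2}\,\mathrm dM .
$$
The last term has predictable variation $m^2\int_0^\tau Y^{-3}\,\mathrm dH_0=O_{\mathsf P}(\sigma^4/\nu_m)$. By (S9) and Lenglart's inequality,
$$
m\hat v(\tau)=\sigma^2\{1+O_{\mathsf P}(\nu_m^{-1/2})\}. \tag{S10}
$$

For the pilot sample, $\nu_k\sim\nu\varepsilon^2$, so $\nu_k^{-1/2}=o(\varepsilon)$. From now on, symbols without a subscript refer to the other $n-k$ subjects. Applying (S10) to both groups in (5) gives
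$$
v=\sigma^2n^{-1}\{1+O_{\mathsf P}(\varepsilon)\},\qquad s(\tau)=\varepsilon\{1+o_{\mathsf P}(1)\}.
$$
The left side of (4) is therefore $\alpha\nu\varepsilon^4\{1+o_{\mathsf P}(1)\}$, so (4) holds with probability tending to one. The bound in Proposition 2 is then, uniformly in $t$,
$$
O_{\mathsf P}\bigl[\{ny(\tau)\varepsilon\}^{-1}\bigr]=O_{\mathsf P}(\sigma n^{-1/2}\nu^{-1/2}\varepsilon^{-1})=o_{\mathsf P}(\varepsilon\sigma n^{-1/2}).
$$
Since $\Psi'(c_\alpha)>0$, we have $c=c_\alpha+O(\varepsilon)$, and hence $d=c_\alpha\sigma n^{-1/2}\{1+O_{\mathsf P}(\varepsilon)\}$.

*The centre.* Let $Y_{\rm p}$ and $M_{\rm p}$ be the pilot processes. On $\{Y(\tau)>0\}$,
$$
\widehat H(t)-\widehat H_n(t)=\int_0^t\frac{Y_{\rm p}}{Y(Y+Y_{\rm p})}\,\mathrm dM-\int_0^t\frac{\mathrm dM_{\rm p}}{Y+Y_{\rm p}} .
$$
The two martingales are orthogonal. By (S9), the predictable variation of the difference is
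$$
\int_0^\tau\frac{Y_{\rm p}}{Y(Y+Y_{\rm p})}\,\mathrm dH_0=O_{\mathsf P}(k\sigma^2/n^2).
$$
Thus $\sup_{t\le\tau}|\widehat H(t)-\widehat H_n(t)|=O_{\mathsf P}(\varepsilon\sigma n^{-1/2})$, and (6) follows.

*The terminal interval.* Almost surely $\tau$ is not an event time. When (4) holds we therefore have $V_I=U_{I-1}$. This function equals $F_{I-1}$ on $[z_{I-1}^+,z_{I-1}+2d]$ and vanishes to the right of that interval. In particular $\mathcal B_n(\tau)\subset\mathcal B_n(\tau-)$.

Put $s=s(\tau)$ and $\beta=\{Y(\tau)^2vs^3\}^{-1/2}=o_{\mathsf P}(1)$. For fixed $x>0$, let
$$
a_\pm=\widehat H(\tau)\pm\{d-x(vs)^{1/2}\}.
$$
In the notation of Section S2.4, $e_{I-1}=(2K_1+1)\beta(vs)^{1/2}$. Since $\beta$ and $s$ tend to zero in probability, both points lie in $[z_{I-1}^+,z_{I-1}+2d]$ with probability tending to one. By (S6) and (S1) we then have
$$
V_I(a_\pm)\ge(1-\eta)\Psi(x)-K_1\beta .
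$$
Hence $\mathcal B_n(\tau)\supset[a_-,a_+]$ with probability at least $2\Psi(x)-1-o(1)$. As $x$ is arbitrary and $(vs)^{1/2}=O_{\mathsf P}(\varepsilon^{1/2}\sigma n^{-1/2})$, the remaining assertions follow. ∎

### S2.6. Proof of Corollary 1

The first assertion follows from Theorem 2 and (1). For the second, put $\zeta=n^{-1/4}$. Since $\zeta=o(\varepsilon)$, it suffices to show that
$$
n^{1/2}\hat q_{\rm box}=c_\alpha\sigma+O_{\mathsf P}(\zeta). \tag{S11}
$$
Probabilities and moments below are conditional on the data.

Let $R_j$ be the number at risk at $E_j$. With exponential weights, the jumps $\xi_j$ of $\widehat H_n^W$ are independent $\mathrm{Beta}(1,R_j-1)$ variables, by the stick-breaking property of the Dirichlet distribution; see also Lin et al. (2026, Section 3). Put $X_j=n^{1/2}(\xi_j-R_j^{-1})$ for $j\le m_n$. These variables are centred. As $\mathsf E\xi_j^p\le p!R_j^{-p}$ and $\max_{j\le m_n}R_j^{-1}=O_{\mathsf P}(n^{-1})$, we have $\max_j\mathsf E|X_j|^p=O_{\mathsf P}(n^{-p/2})$ for $p=4,6$. By (S10), their total variance is
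$$
\bar\theta=n\sum_{j\le m_n}\frac{R_j-1}{R_j^2(R_j+1)}=\sigma^2+O_{\mathsf P}(n^{-1/2}).
$$

Embed the partial sums as $B(\theta_j)$, and let $S=\max_{j\le m_n}|B(\theta_j)|$. By Chebyshev's inequality, $|\theta_{m_n}-\bar\theta|>\zeta$ has probability $O_{\mathsf P}(n^{-1}\zeta^{-2})$. By the Burkholder–Davis–Gundy inequality and a union bound, the probability that $|B(u)-B(\theta_{j-1})|>\zeta$ for some $j\le m_n$ and $u\in[\theta_{j-1},\theta_j]$ is $O_{\mathsf P}(n^{-2}\zeta^{-6})$. Outside these two events, which have total probability $O_{\mathsf P}(n^{-1/2})$,
$$
\sup_{u\le\bar\theta-\zeta}|B(u)|-\zeta\le S\le\sup_{u\le\bar\theta+\zeta}|B(u)| .
$$

The definition of the box discrepancy gives
$$
S\le n^{1/2}\widehat\Delta_{\rm box}\le S+n^{1/2}\Bigl(\max_{j\le m_n}R_j^{-1}+\xi_{m_n+1}\Bigr),
$$
where $\xi_{m_n+1}$ is the bootstrap jump at the first event after $\tau$, or zero if there is none. If $\mathsf P(\tau<T\le C)=0$, this jump is zero almost surely. Otherwise $R_{m_n+1}$ is at least the number of events after $\tau$, so $\mathsf E\xi_{m_n+1}=O_{\mathsf P}(n^{-1})$. By Markov's inequality, $n^{1/2}\widehat\Delta_{\rm box}-S$ exceeds $\zeta$ with probability $O_{\mathsf P}(\zeta)$.

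Consequently, uniformly in $x$,
$$
\Psi\Bigl\{\frac{x-\zeta}{(\bar\theta+\zeta)^{1/2}}\Bigr\}-O_{\mathsf P}(\zeta)\le\mathsf P\bigl(n^{1/2}\widehat\Delta_{\rm box}\le x\bigr)\le\Psi\Bigl\{\frac{x+\zeta}{(\bar\theta-\zeta)^{1/2}}\Bigr\}+O_{\mathsf P}(\zeta).
$$
Since $\Psi'$ is continuous and positive at $c_\alpha$, (S11) follows. ∎
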